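# Worst-Case Bounds for (1, 2)-QSAT in Terms of the Existential Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the universal literals of a (1, 2)-QSAT formula leaves a 2-CNF formula, which defines a multigraph on the existential variables. We ask which graphs make the problem hard when the signs and the universal literals are unrestricted. Let $\tau_c$ be the length of the longest path with $c$-fold edges that is a minor of the graph. Given a bound $\tau\ge 2$ on $\tau_3$, we solve formulas with $m$ clauses in time $m^{O(\tau^2\log\tau)}$. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent cannot be lowered to $O(\tau^{2-\varepsilon})$. We also classify every minor-closed class of graphs. The problem is in AC⁰ if $\tau_1$ is bounded on the class. Otherwise it is L-complete, NL-complete or coNP-complete, according as the largest $c\le 3$ with $\tau_c$ unbounded is 1, 2 or 3. The L-hardness, and no other result, needs clauses whose two existential literals coincide.

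## 1 Introduction

Evaluating quantified Boolean formulas (QBF) is PSPACE-complete, but it takes linear time when every clause has two literals [1]. The problem (1, 2)-QSAT [8] lies just beyond this tractable case. Its formulas have the form $\forall X\exists Y\varphi$, with one universal and two existential literals in each clause. It is coNP-complete [8, 13].

Worst-case bounds for such problems are usually stated in the number of variables or clauses. Yin [23] gave the bound $O(1.4142^m)$ for (1, 2)-QSAT with $m$ clauses, and Calabro, Impagliazzo and Paturi [6] studied $\forall\exists$ 3-CNF formulas in terms of the number of variables. Structural restrictions give other tractable cases. These include bounded treewidth of the whole formula with bounded alternation [7], few existential variables with bounded clause length [9, 15], and small backdoors to 2-CNF with bounded alternation [10].

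Yin describes (1, 2)-QSAT as an extension of 2SAT, since a 2-CNF formula remains when the universal literals are erased. This suggests a question that, to our knowledge, has not been studied. *Which shapes of the remaining 2-CNF formula allow the extension to be harder than 2SAT?* By its shape we mean its multigraph. The universal variables do not appear in this graph, so their number and their pattern of occurrence are arbitrary.

We show that the only source of coNP-hardness is a long path with tripled edges, occurring as a minor. If such paths have length at most a given $\tau\ge2$, then the search for a falsifying universal assignment reduces to $m^{O(\tau^2\log\tau)}$ instances of 2SAT (Theorem 3). This covers formulas with unbounded treewidth, unboundedly many existential variables and no small backdoor to 2-CNF. The power 2 of $\tau$ is optimal under the Satisfiability Hypothesis (Theorem 4). That hypothesis [22] is unaffected by the recent refutation of the Exponential Time Hypothesis; see [5]. Together with single and doubled paths, tripled paths determine the complexity on every minor-closed class (Theorem 5).

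Several ingredients have precedents. Encoding clauses as consecutive choices along a path goes back to work on paths with forbidden pairs [14], and our W[1]-hardness proof is in the spirit of [4]. Conflict-free spanning trees of a cactus are found through 2SAT in [24]. Extracting a ladder by the theorems of Menger and Erdős–Szekeres is standard; see [3]. The closest structural results that we know concern graphs without long ladders [16] and graphs with polynomially many induced paths [19]. Our main new steps are the nearly quadratic hitting-set bound of Theorem 1 and the construction showing that a quadratic exponent is needed.

## 2 Basic Concepts

**Formulas.** A formula $F=\forall X\exists Y\varphi$ is a list of $m\ge2$ clauses $(\neg g\vee p\vee q)$, where $g$ is a literal over $X$ and $p,q$ are literals over $Y$ with $q\ne\neg p$. Every variable occurs in some clause. We allow $p=q$ and then speak of a *unit clause*. A formula without unit clauses is *strict*.

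We call $g$ the *guard* of the clause. The clause is *active* under an assignment $\alpha$ to $X$ if $g$ is true. It can be read as either implication $\neg p\to q$ or $\neg q\to p$. An *implication walk* is a sequence of such readings, each starting with the literal at which the previous one ends. The criterion of [1] for 2SAT gives:

> $F$ is false if and only if, for some $\alpha$ and some $y\in Y$, there are implication walks of active clauses from $y$ to $\neg y$ and from $\neg y$ to $y$. (∗)

The *existential graph* $G(F)$ has vertex set $Y$. Each non-unit clause gives one edge, joining the variables of $p$ and $q$. Graphs may have parallel edges but have no loops. Paths do not repeat vertices, and two parallel edges form a cycle. We write $P[u,v]$ for a subpath of $P$.

**Chains.** A *$c$-chain of length $d$* is a sequence of disjoint nonempty vertex sets $B_0,\dots,B_d$, each inducing a connected subgraph, together with $c$ edges between $B_{i-1}$ and $B_i$ for every $1\le i\le d$. These $c$ edges form the $i$-th *bundle*. Let $\tau_c(G)$ be the largest length of a $c$-chain in $G$. Thus $\tau_1\ge\tau_2\ge\tau_3$, and $\tau_1$ is the length of a longest path.

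The chain is a *$u$–$v$ chain* if $u\in B_0$ and $v\in B_d$. Suppose that a $u$–$v$ chain and a $u'$–$v'$ chain are disjoint, and that $v$ is joined to $u'$ by a path whose inner vertices avoid both. Then they can be *concatenated* into a $u$–$v'$ chain, and their lengths add.

**Thetas.** For $c\in\{2,3\}$, a *$c$-theta* is the union of $c$ distinct, internally disjoint paths between two distinct vertices, its *poles*. A 2-theta is a cycle.

The $i$-th bundle of a $c$-chain lies in a $c$-theta inside $B_{i-1}\cup B_i$: join its ends by a minimal tree on each side. In a block that is neither an edge nor a cycle, every edge lies in a 3-theta: take a cycle through the edge and add an ear.

**Classes.** A class of graphs is *closed* if it is closed under taking subgraphs and under *suppression*. Suppression replaces a vertex of degree two, whose neighbours are distinct and nonadjacent, by an edge between those neighbours. Every class of multigraphs, or of simple graphs, that is closed under minors or under topological minors is closed.

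**Hypothesis.** The *Satisfiability Hypothesis* (SH) [22] states that there is no $\varepsilon>0$ for which CNF-SAT on inputs of length $N$ can be solved in time $O(2^{N^{1-\varepsilon}})$.

## 3 Estimating the Number of Vertices to Guess

Our algorithm guesses a few vertices whose removal leaves only simple choices along an unknown path. This section bounds their number.

Fix $c\in\{2,3\}$ and a graph $G$ with $\tau_c(G)\le\tau$. For a subgraph $H$ and a $u$–$v$ path $P$ in $H$, let $\lambda(H,P)$ be the largest length of a $u$–$v$ $c$-chain in $H$. It is 0 when $u=v$.

**Lemma 1.** If a $c$-theta $T$ of $H$ contains two vertices of $P$, then $\lambda(H,P)\ge1$.

*Proof.* List the vertices of $T$ as follows. Begin with one pole. Then list the inner vertices of each of the $c$ paths in turn, in order from that pole. End with the other pole. Every nonempty proper initial segment of this list is connected in $T$, as is its complement, and exactly $c$ edges of $T$ join the two.

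Let $a\ne b$ be the first and last vertices of $P$ in $T$. Choose an initial segment containing exactly one of them. Add $P[u,a]$ to the side containing $a$, and $P[b,v]$ to the other side. This is a $u$–$v$ chain of length 1. □

**Lemma 2.** Delete an edge of $P$, leaving paths $P_1\ni u$ and $P_2\ni v$, and put $\lambda=\lambda(H,P)$. Then some set of at most $(3\lambda+2)(3\tau+2)$ vertices meets every path from $P_1$ to $P_2$ in $H$.

*Proof.* Otherwise Menger's theorem gives more than $(3\lambda+2)(3\tau+2)$ disjoint paths from $P_1$ to $P_2$, each meeting $P$ only in its ends. Call them *rungs*, and order them by their ends on $P_1$. By the Erdős–Szekeres theorem, there are $3d$ rungs with ends $p_1,\dots,p_{3d}$ in order on $P_1$, and other ends $q_1,\dots,q_{3d}$, such that one of the following holds:

1. $d=\tau+1$ and the $q_i$ are in decreasing order along $P$;
2. $d=\lambda+1$ and the $q_i$ are in increasing order along $P$.

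Rungs $3i-2$, $3i-1$ and $3i$, with the parts of $P_1$ and $P_2$ between them, form a 3-theta $T_i$. These thetas are disjoint. The construction in Lemma 1 gives a 3-chain of length 1 inside $T_i$ between any two distinct vertices of $T_i$. Take one from $p_{3i-2}$ to $p_{3i}$ for each $i<d$, and one from $p_{3d-2}$ to $q_{3d}$ in $T_d$. Concatenating them along $P_1$ gives a 3-chain, and hence a $c$-chain, of length $d$.

In case 1 this contradicts $\tau_c(G)\le\tau$. In case 2, the paths $P[u,p_1]$ and $P[q_{3d},v]$ meet the chain only in $p_1$ and $q_{3d}$. Adding them gives a $u$–$v$ chain of length $\lambda+1$, again a contradiction. □

Define
$$K(\tau)=36(\tau+1)^2\lceil\log_2(\tau+1)\rceil .$$

**Theorem 1.** Let $c\in\{2,3\}$ and $\tau_c(G)\le\tau$. For every path $W$ of $G$, some set of at most $K(\tau)$ vertices meets every $c$-theta that contains an edge of $W$.

*Proof.* We prove the following claim by induction on $j\ge0$.

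> If $\lambda(H,P)<2^j$, then some set of at most $18j2^j(\tau+1)$ vertices meets every $c$-theta of $H$ that contains an edge of $P$.

The theorem is the case $H=G$, $P=W$ and $j=\lceil\log_2(\tau+1)\rceil$, for which $\tau<2^j\le2(\tau+1)$.

For $j=0$ there is no such theta, by Lemma 1. Let $j\ge1$ and $P=v_0\dots v_n$. We may assume $n\ge1$. For $0\le i<n$, Lemma 2 gives a set $Q_i$ meeting all paths from $P[v_0,v_i]$ to $P[v_{i+1},v_n]$, with
$$|Q_i|\le(3\cdot2^j-1)(3\tau+2)\le9\cdot2^j(\tau+1)-1.$$

Let $A_i$ be the subgraph of $H$ induced by $v_0,\dots,v_i$ and all components of $H-Q_i$ that contain one of these vertices. Define $A_i'$ in the same way from $v_{i+1},\dots,v_n$. No component of $H-Q_i$ meets both parts of $P$, so $A_i$ and $A_i'$ are disjoint. Put
$$l_i=\lambda(A_i,P[v_0,v_i]),\qquad r_i=\lambda(A_i',P[v_{i+1},v_n]).$$
Concatenation through the edge $v_iv_{i+1}$ shows that $l_i+r_i<2^j$. Also $l_0=r_{n-1}=0$.

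Let $i$ be the largest index with $l_i<2^{j-1}$, and let $h=\min(i+1,n-1)$. Then $r_h<2^{j-1}$, because either $h=n-1$ or $l_h\ge2^{j-1}$. Apply the induction hypothesis to $(A_i,P[v_0,v_i])$ and $(A_h',P[v_{h+1},v_n])$, obtaining sets $Z_1$ and $Z_2$. Put
$$Z=Z_1\cup Z_2\cup Q_i\cup Q_h\cup\{v_{i+1}\}.$$
Its size is at most $18(j-1)2^j(\tau+1)+18\cdot2^j(\tau+1)$, as required.

Suppose that a $c$-theta $T$ of $H$ avoids $Z$ and contains an edge $e$ of $P$. Since $v_{i+1}\in Z$, the edge $e$ lies in $P[v_0,v_i]$ or in $P[v_{h+1},v_n]$. In the first case $T\subseteq A_i$, because $T$ is connected and avoids $Q_i$. This contradicts the choice of $Z_1$. In the second case $T\subseteq A_h'$, which contradicts the choice of $Z_2$. □

## 4 Transformation Rules

This section transforms the search for the walks in (∗) into 2SAT instances. Write $G=G(F)$. We first record a standard normal form for these walks.

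**Lemma 3.** If active clauses give an implication walk from a literal $a$ to $\neg a$, then they give one of the following form. It follows a path $W$ of $G$, uses one further clause, and then follows an initial part of $W$ backwards. Either path may have no edges.

*Proof.* A shortest walk $a=a_0\to\dots\to a_k=\neg a$ has distinct literals. Let $j$ be the first index at which a variable repeats, so that $a_j=\neg a_i$ for some $i<j$. The part $a_0\to\dots\to a_{j-1}$ follows a path $W$ of $G$. After the step to $a_j$, use the contrapositives $\neg a_i\to\dots\to\neg a_0$. □

Let $Z\subseteq Y$, and let $v\ne w$ lie in the same component of $G-Z$. All $v$–$w$ paths in $G-Z$ traverse the same sequence of blocks of $G-Z$, entering and leaving each block at the same vertices. We call this sequence the *corridor* of $(v,w)$. It is *thin* if each of its blocks is an edge or a cycle.

A *plan of order $K$* consists of:

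- a set $Z\subseteq Y$ with $|Z|\le2K$;
- a variable $y\in Y$;
- two nonempty sequences, called *routes*, of at most $12K+3$ items each.

An *item* is either a reading of a clause, or a pair $(v,w)$ with a thin corridor in $G-Z$. Three rules turn a plan $\pi$ into a 2-CNF formula $\Psi(\pi)$.

**Corridor rule.** In each route, replace every pair by the blocks of its corridor. Call each resulting entry a *stage*. A reading of a clause has itself as its only *option*. The options of a block are its one or two paths from entry to exit. Introduce a new variable $\xi_o$ for every option $o$ of every stage. For each stage, add the disjunction of the variables of its options.

**Sign rule.** Traversing an edge in a given direction determines a reading of its clause. Add $\neg\xi_o$ if the readings along $o$ do not form an implication walk. Every other option has a first and a last literal. For these options add the following clauses.

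1. Add $\neg\xi_o\vee\neg\xi_{o'}$ if $o'$ belongs to the stage immediately after that of $o$ in the same route, and $o'$ does not start with the last literal of $o$.
2. In the first route, add $\neg\xi_o$ for each option of the first stage that does not start with $y$, and for each option of the last stage that does not end with $\neg y$.
3. Do the same in the second route, with $y$ and $\neg y$ exchanged.

**Guard rule.** Add $\neg\xi_o\vee\neg\xi_{o'}$ whenever a guard on $o$ is the negation of a guard on $o'$. The two options may be equal, and they may belong to different routes.

**Theorem 2.** Let $F$ be a (1, 2)-QSAT formula.

1. If $\Psi(\pi)$ is satisfiable for some plan $\pi$, then $F$ is false.
2. If $F$ is false and $\tau_3(G)\le\tau$, then $\Psi(\pi)$ is satisfiable for some plan $\pi$ of order $K(\tau)$.
3. If $F$ is false and $\tau_2(G)\le\tau$, then there is such a plan in which every stage has only one option.

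*Proof.* (1) Take a satisfying assignment and choose one true option from each stage. By the sign rule, the chosen options form implication walks from $y$ to $\neg y$ and back. By the guard rule, their guards contain no complementary pair. Some assignment to $X$ therefore activates all their clauses, and $F$ is false by (∗).

(2) Put $K=K(\tau)$. Take $\alpha$, $y$ and the two walks from (∗), in the form given by Lemma 3, with paths $W_1$ and $W_2$. Apply Theorem 1 with $c=3$ to both paths, and let $Z$ be the union of the two sets. Then $|Z|\le2K$.

A path has at most $2|Z|$ edges incident with $Z$. Its other edges form at most $|Z|+1$ subpaths avoiding $Z$. Each of our walks consists of two paths and one clause. It therefore splits into at most $2(6K+1)+1=12K+3$ pieces. Each piece is a single clause or a nontrivial subpath of $W_1$ or $W_2$, possibly reversed, that avoids $Z$.

Consider such a subpath, from $v$ to $w$. It uses an edge of every block in the corridor of $(v,w)$. If one of these blocks were neither an edge nor a cycle, that edge would lie in a 3-theta of $G-Z$. This contradicts the choice of $Z$, so the corridor is thin.

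The pieces thus define a plan of order $K$. The walks use one option at each stage. Set exactly those variables to true. The clauses of the corridor and sign rules then hold. Those of the guard rule hold because $\alpha$ makes all guards on the walks true.

(3) Repeat the argument with $c=2$. Now no edge of $W_1$ or $W_2$ lies on a cycle of $G-Z$, so every block in the corridors used is a single edge. □

## 5 Algorithm $S_\tau$ for Solving (1, 2)-QSAT

The algorithm in Figure 1 receives $F$ and an integer $\tau\ge\tau_3(G(F))$. It needs no decomposition of the graph. It never branches on a universal variable, because the guard rule leaves their consistency to the 2SAT solver.

---

*Algorithm* $S_\tau(F)$

1. Set $K:=K(\min(\tau,m))$.
2. **For** every plan $\pi$ of order $K$:
   - construct $\Psi(\pi)$ by the corridor, sign and guard rules;
   - **if** the 2-CNF formula $\Psi(\pi)$ is satisfiable, **then return** *false*.
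3. **Return** *true*.

---

**Fig. 1.** Algorithm $S_\tau$.

## 6 Complexity Analysis

### 6.1 The Upper Bound

**Theorem 3.** Given $F$ and an integer $\tau\ge2$ with $\tau_3(G(F))\le\tau$, Algorithm $S_\tau$ decides $F$ in time $m^{O(\tau^2\log\tau)}$ and polynomial space.

*Proof.* Since $\tau_3(G(F))\le m$, correctness follows from Theorem 2. We have $|Y|\le2m$, so there are at most $4m^2+2m$ possible items. The number of candidate plans is at most
$$(2m+1)^{2K}\cdot2m\cdot(4m^2+2m+1)^{2(12K+3)}=m^{O(\tau^2\log\tau)}.$$
Each candidate has polynomial size. Checking its corridors, applying the rules and solving $\Psi(\pi)$ take polynomial time. □

### 6.2 Lower Bounds

A *network* is a directed multigraph $D$ with two distinguished vertices $s\ne t$ and a guard on every arc. We reserve a universal variable $x_0$ that is never negated in a guard, and call the arcs and clauses guarded by $x_0$ *free*.

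The formula $F(D)$ has a clause $(\neg g\vee\neg v\vee w)$ for every arc $v\to w$ with guard $g$. It also has free unit clauses forcing $s$ to be true and $t$ to be false. When trying to falsify $F(D)$, we may take $x_0$ to be true. Then

> $F(D)$ is false if and only if some assignment activates a directed $s$–$t$ path. (∗∗)

Indeed, such a path gives a contradiction. If there is none, the active clauses are satisfied by making true exactly the vertices reachable from $s$.

The unit clauses can be replaced by *anchors*. An anchor at $t$ consists of a path from $t$ to a vertex $p$, possibly $p=t$, and a cycle $p,q_1,\dots,q_l,p$ meeting that path only in $p$. It meets the rest of the graph only in $t$. Its edges carry the free implications
$$t\to\dots\to p\to q_1\to\dots\to q_l\to\neg p.$$
They force $t$ to be false, and they hold when all their variables are false. Negating the existential literals gives an anchor that forces $s$ to be true. With two anchors the formula is strict, and (∗∗) still holds.

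**Theorem 4.** Consider strict formulas given together with a bound $\tau\ge2$ on $\tau_3(G(F))$.

1. Under SH, they cannot be decided in time $m^{O(\tau^{2-\varepsilon})}$ for any $\varepsilon\in(0,1)$.
2. Unless FPT = W[1], they cannot be decided in time $f(\tau)m^{O(1)}$ for any computable $f$.

*Proof.* In both parts, the anchors are triangles at $s$ and $t$.

(1) Standard reductions turn a CNF formula of length $N$ into an equisatisfiable system of $O(N)$ not-all-equal constraints, each on three literals. By repeating a constraint, we may assume that there are $r^2$ of them, with $r=O(\sqrt N)$. Divide them into $r$ groups of $r$.

For each group build a *finger*, with vertices $a_0,\dots,a_r$, $b_0,\dots,b_r$ and $w_{ij}$ for $1\le i\le r$ and $1\le j\le3$. If the $i$-th constraint of the group has literals $\ell_1,\ell_2,\ell_3$, then *cell $i$* has the following arcs for $j=1,2,3$:

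| Arc | Guard |
|---|---|
| $a_{i-1}\to w_{ij}$ | $\ell_j$ |
| $w_{ij}\to a_i$ | free |
| $b_i\to w_{ij}$ | free |
| $w_{ij}\to b_{i-1}$ | $\neg\ell_j$ |

Cell $r+1$ is the single free arc $a_r\to b_r$. Join $b_0$ of each finger to $a_0$ of the next by a free arc. Let $s$ be the first $a_0$ and $t$ the last $b_0$. The formula has $m=O(r^2)$ clauses.

*Correctness.* An $s$–$t$ path crosses every finger from $a_0$ to $b_0$. If every constraint has a true and a false literal, we can cross each finger by going out through true literals and returning through false ones.

Conversely, trace an active $a_0$–$b_0$ path backwards. It enters $b_{i-1}$ from some $w_{ij}$ whose literal is false. The arc $a_{i-1}\to w_{ij}$ is then inactive, so the path enters $w_{ij}$ from $b_i$. By induction every constraint of the group has a false literal, and the path visits all of $b_r,\dots,b_0$ after $a_r$. Its part before $a_r$ therefore contains no $b_i$. This part must reach each $a_i$ from $a_{i-1}$ through a true literal. By (∗∗), the formula is false exactly when the system is satisfiable.

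*The graph has $\tau_3\le12r$.* Take a 3-chain $B_0,\dots,B_d$. Each bundle lies in a 3-theta, and therefore in a single finger. A finger has $12r+1$ edges, so it contains at most $4r$ bundles. It suffices to show that a finger $\Phi$ containing neither the first nor the last bundle contains at most four, since then $d\le2\cdot4r+4r$.

Suppose $\Phi$ contains a bundle. Let $k$ be the largest index of a cell of $\Phi$ containing a bundle edge, and let that edge belong to bundle $j$. Put
$$U=B_0\cup\dots\cup B_{j-1},\qquad U'=B_j\cup\dots\cup B_d.$$
These sets are disjoint and connected. Each contains a vertex outside $\Phi$ and a vertex of cell $k$. Hence both meet $\{a_h,b_h\}$ for $0\le h<k$, and both meet $\{w_{h1},w_{h2},w_{h3}\}$ for $1\le h<k$.

Thus $U$ contains exactly one vertex of each of these pairs and at most two of each of these triples. Within $G[U]$, the vertex from $\{a_h,b_h\}$ separates the edges in the cells of $\Phi$ beyond $h$ from all other edges. Every block of $G[U]$ with an edge in a cell $h<k$ is therefore confined to that cell, and is an edge or a 4-cycle. So no 3-theta of $G[U]$ uses an edge of such a cell. The same holds for $U'$.

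Every bundle other than the $j$-th lies in a 3-theta of $G[U]$ or $G[U']$. If it belongs to $\Phi$, all three of its edges must therefore lie in cell $k$. That cell has at most twelve edges, one of which belongs to bundle $j$. So $\Phi$ contains at most three other bundles.

With $\tau=12r$, the assumed algorithm would solve CNF-SAT in time $2^{O(N^{1-\varepsilon/2}\log N)}$, contrary to SH.

(2) Multicoloured Clique asks for a clique with one vertex in each of $k$ given vertex classes, which we may assume nonempty. It is W[1]-hard with parameter $k$ [12].

Take vertices $s=z_0,z_1,\dots,z_k=t$. For each vertex $v$ in class $i$, add a separate directed path from $z_{i-1}$ to $z_i$. One of its arcs has guard $x_v$. It has one further arc, with guard $\neg x_w$, for every non-neighbour $w$ of $v$ in another class. Some assignment activates an $s$–$t$ path exactly when the required clique exists.

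Every cycle contains some $z_i$. In a 3-chain, each set $B_{j-1}\cup B_j$ contains a cycle, and a vertex belongs to at most two of these sets. Hence $\tau_3\le2(k+1)$. □

### 6.3 Closed Classes

For a class $\mathcal G$, let (1, 2)-QSAT($\mathcal G$) be the problem of deciding whether $F$ is true, under the promise that $G(F)\in\mathcal G$. Hardness is with respect to AC⁰ reductions.

A *$c$-gadget* consists of two disjoint trees joined by $c$ edges, with an *entry* vertex in the first tree and an *exit* vertex in the second. For a gadget $\Gamma$, let $\Gamma^d$ consist of $d$ disjoint copies of $\Gamma$, with an edge from the exit of each copy to the entry of the next.

**Lemma 4.** Let $c\in\{2,3\}$. If $\tau_c$ is unbounded on a closed class $\mathcal G$, then there is a $c$-gadget $\Gamma$ with $\Gamma^d\in\mathcal G$ for every $d\ge1$.

*Proof.* Take a $c$-chain of length $2n-1$ in a member of $\mathcal G$. Keep a spanning tree of each $B_i$, every odd-numbered bundle, and one edge of every even-numbered bundle. This gives $n$ gadgets in a row, with the first entry and last exit chosen arbitrarily.

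Each tree has at most four *terminals*: its entry or exit, and the ends of the $c$ joining edges. Shrink it to the minimal subtree containing its terminals, and suppress its non-terminal vertices of degree two. This is allowed, because the two neighbours of such a vertex lie in the same tree and are nonadjacent. Each tree now has at most six vertices.

Only finitely many gadgets arise, so some $\Gamma$ occurs unboundedly often as $n$ grows. Keep $d$ copies of it. Between consecutive kept copies, keep only a path from exit to entry, and suppress its inner vertices. Deleting everything else leaves $\Gamma^d$. □

**Theorem 5.** For every closed class $\mathcal G$, the complexity of (1, 2)-QSAT($\mathcal G$) is as follows.

| Case | Condition on $\mathcal G$ | Complexity |
|---|---|---|
| 1 | $\tau_1$ bounded | in AC⁰ |
| 2 | $\tau_1$ unbounded, $\tau_2$ bounded | L-complete |
| 3 | $\tau_2$ unbounded, $\tau_3$ bounded | NL-complete |
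| 4 | $\tau_3$ unbounded | coNP-complete |

Except for the hardness in case 2, all statements also hold for strict formulas.

*Proof.* We begin with membership.

In case 1, let $\tau_1\le\tau$ on $\mathcal G$. By (∗) and Lemma 3, $F$ is false exactly when some subformula of at most $2\tau+2$ clauses is false. The truth of such a subformula depends only on its signs and on which of its variables are equal. All these subformulas can be tested in parallel in AC⁰.

In cases 2 and 3, plans have constant order, so they occupy $O(\log m)$ bits. Undirected connectivity is in L [21]. Connectivity tests with at most one further vertex deleted identify the blocks of $G-Z$, the cut vertices between two given vertices, and their order. They therefore identify every corridor. Thinness is checked by counting degrees within blocks, and the two sides of a cycle can be followed in logarithmic space. Thus plans can be enumerated, and $\Psi(\pi)$ computed, in logarithmic space.

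In case 3, $F$ is true exactly when all these formulas $\Psi(\pi)$ are unsatisfiable. Unsatisfiability of 2-CNF formulas is NL-complete [17], so this can be verified in NL, one plan after another. In case 2, Theorem 2(3) lets us consider only plans with one option per stage. For these it suffices to evaluate $\Psi(\pi)$ at the all-true assignment, which puts the problem in L. In case 4, membership in coNP follows from (∗).

We turn to hardness. In case 2, $\mathcal G$ contains every path. Given a directed path by its successor relation and two distinct vertices $s,t$ on it, deciding which comes first is L-complete [11]. Regard the path as a network $D$ with free arcs. By (∗∗), $F(D)$ is true exactly when $t$ precedes $s$.

Let $c=2$ in case 3 and $c=3$ in case 4, and take $\Gamma$ from Lemma 4. Given a $c$-CNF formula $\psi$ with $d$ clauses, work in $\Gamma^{d+2}$. Let $s$ be the exit of the first copy and $t$ the entry of the last. These two copies are connected and contain cycles, so they contain anchors at $s$ and $t$. Delete the rest of these two copies.

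In each middle copy, direct the first tree away from its entry and the second tree towards its exit. Direct the $c$ joining edges from the first tree to the second, and guard them by the literals of the corresponding clause of $\psi$. Direct the edges between copies forwards. All arcs other than the joining edges are free.

An assignment activates an $s$–$t$ path exactly when it satisfies $\psi$. We obtain a strict formula whose graph lies in $\mathcal G$ and which is true exactly when $\psi$ is unsatisfiable. Since $\Gamma$ is fixed, this is an AC⁰ reduction. It gives NL-hardness for $c=2$ and coNP-hardness for $c=3$. □

The exception in case 2 is necessary. A strict formula whose graph is a forest is always true, since its existential parts can be satisfied by assigning the variables from the roots downwards.

## 7 Conclusion

The existential graph determines when universal literals can make 2SAT harder. Given a bound $\tau\ge2$ on its tripled-path minors, (1, 2)-QSAT can be solved in time $m^{O(\tau^2\log\tau)}$, and the power 2 is optimal under SH. With unit clauses allowed, closed classes fall into four cases. Stars, forests, cacti and outerplanar graphs are examples of the cases AC⁰, L-complete, NL-complete and coNP-complete, respectively.

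Two questions remain open. Our quadratic lower bound uses formulas of size polynomial in $\tau$, so it does not exclude a running time $f(\tau)m^{O(\tau)}$. We have also left the signs of the existential literals unrestricted. Restricting them as well would call for a directed counterpart of Theorem 1.

## References

Standard facts on blocks, ears and Menger's theorem can be found in [2], and the reductions to not-all-equal satisfiability in [20]. For the algorithms that refuted the Exponential Time Hypothesis, see the account in [18].

1. Aspvall, B., Plass, M.F., Tarjan, R.E.: A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Information Processing Letters 8 (1979)
2. Bondy, J.A., Murty, U.S.R.: Graph Theory. Springer (2008)
3. Birmelé, E., Bondy, J.A., Reed, B.A.: Brambles, prisms and grids. In: Graph Theory in Paris. Birkhäuser (2007)
4. Bodlaender, H.L., Jansen, B.M.P., Kratsch, S.: Kernel bounds for path and cycle problems. Theoretical Computer Science 511 (2013)
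5. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
6. Calabro, C., Impagliazzo, R., Paturi, R.: On the exact complexity of evaluating quantified k-CNF. Algorithmica 65 (2013)
7. Chen, H.: Quantified constraint satisfaction and bounded treewidth. In: ECAI (2004)
8. Creignou, N., Daudé, H., Egly, U., Rossignol, R.: New results on the phase transition for random quantified Boolean formulas. In: SAT (2008)
9. Eriksson, L., Lagerkvist, V., Ordyniak, S., Osipov, G., Panolan, F., Rychlicki, M.: Solving quantified Boolean formulas with few existential variables. In: IJCAI (2024)
10. Eriksson, L., Lagerkvist, V., Ordyniak, S., Osipov, G., Panolan, F., Rychlicki, M.: Backdoors for quantified Boolean formulas. arXiv:2604.15927 (2026)
11. Etessami, K.: Counting quantifiers, successor relations, and logarithmic space. Journal of Computer and System Sciences 54 (1997)
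12. Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S.: On the parameterized complexity of multiple-interval graph problems. Theoretical Computer Science 410 (2009)
13. Flögel, A., Karpinski, M., Kleine Büning, H.: Subclasses of quantified Boolean formulas. In: CSL (1990)
14. Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering 2 (1976)
15. Grigorjew, A., Lampis, M.: d-QBF with few existential variables revisited. arXiv:2603.08826 (2026)
16. Huynh, T., Joret, G., Micek, P., Seweryn, M.T., Wollan, P.: Excluding a ladder. Combinatorica 42 (2022)
17. Jones, N.D., Lien, Y.E., Laaser, W.T.: New problems complete for nondeterministic log space. Mathematical Systems Theory 10 (1976)
18. Majdoddin, R.: Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622 (2026)
19. Nguyen, T., Scott, A., Seymour, P.: Induced paths in graphs without anticomplete cycles. arXiv:2212.01089 (2022)
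20. Papadimitriou, C.H.: Computational Complexity. Addison-Wesley (1994)
21. Reingold, O.: Undirected connectivity in log-space. Journal of the ACM 55 (2008)
22. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Mathematical Systems Theory 23 (1990)
23. Yin, M.: Worst-case upper bound for (1, 2)-QSAT. arXiv preprint (February 2011)
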